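# A SHORT PROOF OF CABOT'S THEOREM ON THE PROXIMAL POINT ALGORITHM WITH SLOW CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a Euclidean space, $\Phi_0:H\to\mathbb R\cup\{+\infty\}$ a proper closed convex function and $\Phi_1:H\to\mathbb R$ a convex function, both bounded from below. Suppose that the set $S_1$ of minimizers of $\Phi_1$ over $\operatorname{argmin}\Phi_0$ is non-empty. Cabot studied the algorithm
$$-(x_{n+1}-x_n)/\lambda_n\in\partial_{\eta_n}(\Phi_0+\varepsilon_n\Phi_1)(x_{n+1}),$$
with steps $\lambda_n$ between two positive constants, summable errors $\eta_n$, and a non-summable control $\varepsilon_n$ decreasing to $0$. He proved that every bounded sequence it generates satisfies $d(x_n,S_1)\to0$, and that both function values tend to their optimal values. We give a short proof, which reduces the theorem to one scalar recursion $a_{n+1}\le\max\{\delta,\,a_n-m\lambda_n\varepsilon_n\}$. The proof uses no energy estimate and no case analysis on the trajectory, and it does not need $(\varepsilon_n)$ to be monotone.

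Under Cabot's compatibility and slow control conditions for $N$ levels with strictly increasing exponents, the same argument proves his hierarchical theorem without induction on the levels.

**Key words.** proximal point method, hierarchical optimization, simple bilevel problem, convex minimization, slow control.

**AMS subject classifications.** 65K10, 90C25, 49M30.

## 1. Introduction

Throughout, $H$ is a finite dimensional Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Given convex functions $\Phi_0$ and $\Phi_1$, the problem is to minimize $\Phi_1$ over $S_0:=\operatorname{argmin}\Phi_0$. Its solution set is denoted by $S_1$. Since $S_0$ is usually not known explicitly, one applies a descent method to $\Phi_0+\varepsilon\Phi_1$ and lets $\varepsilon$ vanish along the way. With the inexact proximal point method, this gives the algorithm of Cabot [2]:
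$$(A_1)\qquad -\frac{x_{n+1}-x_n}{\lambda_n}\in\partial_{\eta_n}(\Phi_0+\varepsilon_n\Phi_1)(x_{n+1}).$$
His main theorem [2, Theorem 3.1] concerns slow controls, for which $\sum\varepsilon_n=+\infty$. Under the hypotheses of Section 2, it states that bounded sequences generated by $(A_1)$ approach $S_1$. Under a compatibility condition on the functions, [2, Theorem 4.4] extends this to
$$(A_N)\qquad -\frac{x_{n+1}-x_n}{\lambda_n}\in\partial_{\eta_n}\big(\Phi_0+\varepsilon_n\Phi_1+\varepsilon_n^{q_2}\Phi_2+\dots+\varepsilon_n^{q_N}\Phi_N\big)(x_{n+1}).$$

The difficulty is that $\Phi_1(x_n)-\min_{S_0}\Phi_1$ can be negative, so the usual telescoping argument fails. The proof in [2] first uses an energy estimate to show that $x_{n+1}-x_n\to0$ and that limit points lie in $S_0$. It then separates two cases, according to whether or not $\Phi_1(x_n)>\min_{S_0}\Phi_1$ for all large $n$. The first case needs a convergence lemma for almost monotone sequences. The second needs the last index before $n$ at which that inequality fails. Each case ends with an extraction of subsequences. For $(A_N)$, the whole dichotomy is repeated at each level.

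Solodov [7] carried the approach over to projected gradient steps, and Latafat, Themelis, Villa and Patrinos [4] to proximal gradient steps. The latter authors describe the analysis of [2, 7] as intricate. Boţ, Chenchene, Csetnek and Hulett [1] obtain rates and weak convergence under additional geometric conditions. The argument closest to ours is that of Helou and Simões [3, Propositions 2 and 3], for $\epsilon$-subgradient methods. They show that the distance to a target set decreases as long as a function value exceeds a threshold. They do this twice, first for $S_0$ and then for $S_1$. They also need bounded subgradients and vanishing displacements, to control what happens after the threshold is crossed.

Our proof treats all levels together and rests on two observations.

- The estimate for $d(x_n,S_1)^2$ contains the term $\Phi_0(x_{n+1})-\min\Phi_0$, which [2] discards. If it is kept, the whole penalized gap is at least a constant times $\varepsilon_n$ on any compact set disjoint from $S_1$, for large $n$. The reason is that the larger of the two optimality gaps is bounded away from zero on such a set.
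- The implicit step evaluates the functions at the arrival point. So a step either arrives near $S_1$ or makes definite progress, and its length never has to be estimated.

The individual tools are classical. Inequality (2.2) below is the usual proximal estimate, a form of which is also the starting point in [2]. Threshold arguments go back to the subgradient method with divergent series of steps [6, Chapter 2]. The maximum of the gaps is the improvement function of constrained optimization, as in [5]. The contribution of this note is to combine them so that the energy estimate, the dichotomy and the induction on the levels are all unnecessary. No result of [2] is used.

Section 2 fixes the hypotheses and proves the descent inequality. Section 3 proves the theorem for $(A_1)$, and Section 4 makes the one change needed for $(A_N)$.

## 2. General results

### 2.1. Hypotheses and normalization

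Let $N\ge1$. Set $S_{-1}:=H$ and $S_i:=\operatorname{argmin}_{S_{i-1}}\Phi_i$ for $0\le i\le N$. The following hypotheses are in force throughout.

- $(\mathcal H_\Phi)$ The function $\Phi_0:H\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $\Phi_1,\dots,\Phi_N:H\to\mathbb R$ are convex. All are bounded from below, and $S_0,\dots,S_N$ are non-empty.
- $(\mathcal H_\varepsilon)$ $\varepsilon_n>0$ and $\varepsilon_n\to0$.
- $(\mathcal H_\lambda)$ $0<\underline\lambda\le\lambda_n\le\overline\lambda<+\infty$.
- $(\mathcal H_\eta)$ $\eta_n\ge0$ and $\sum\eta_n<+\infty$.

In [2], the control is non-negative, non-increasing and non-summable, hence positive. So these hypotheses include those of [2].

Recall that $u\in\partial_\eta F(x)$ means that $F(x)$ is finite and $F(z)\ge F(x)+\langle u,z-x\rangle-\eta$ for all $z\in H$. Adding constants to the $\Phi_i$ does not change the algorithms. In the proofs we therefore assume
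$$\min_{S_{i-1}}\Phi_i=0\qquad(0\le i\le N),$$
and we fix $M\ge0$ such that $\Phi_i\ge-M$ for all $i$. Then $\Phi_0\ge0$, and every $\Phi_i$ vanishes on $S_N$. Since $S_i=S_{i-1}\cap\{\Phi_i\le0\}$, the lower semicontinuous function $\Psi:=\max\{\Phi_0,\dots,\Phi_N\}$ satisfies
$$\Psi=0\ \text{ on } S_N,\qquad \Psi>0\ \text{ outside } S_N. \tag{2.1}$$
In particular, $S_N$ is closed.

### 2.2. The descent inequality

Put $q_0:=0$, $q_1:=1$ and $F_\varepsilon:=\sum_{i=0}^N\varepsilon^{q_i}\Phi_i$. For a sequence $(x_n)$ generated by $(A_N)$, define
$$a_n:=\tfrac12\,d(x_n,S_N)^2+\sum_{k\ge n}\lambda_k\eta_k .$$

**Lemma 2.1.** *For every $n$,*
$$a_{n+1}\le a_n-\lambda_nF_{\varepsilon_n}(x_{n+1}). \tag{2.2}$$

*Proof.* Let $z\in S_N$. Since $F_{\varepsilon_n}(z)=0$, the definition of $\partial_{\eta_n}$ gives
$$\lambda_nF_{\varepsilon_n}(x_{n+1})-\lambda_n\eta_n\le\langle x_n-x_{n+1},\,x_{n+1}-z\rangle\le\tfrac12|x_n-z|^2-\tfrac12|x_{n+1}-z|^2 .$$
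Use $|x_{n+1}-z|\ge d(x_{n+1},S_N)$, then take the infimum over $z\in S_N$. $\square$

## 3. Slow control: the two-level problem

In this section $N=1$.

### 3.1. Convergence of the distance to $S_1$

**Theorem 3.1** (Cabot [2, Theorem 3.1]). *Let $H$ be finite dimensional. Assume $(\mathcal H_\Phi)$, $(\mathcal H_\varepsilon)$, $(\mathcal H_\lambda)$, $(\mathcal H_\eta)$ and $\sum\varepsilon_n=+\infty$. Every bounded sequence $(x_n)$ generated by $(A_1)$ satisfies*

(i) $d(x_n,S_1)\to0$;

(ii) $\Phi_0(x_n)\to\min\Phi_0$ *and* $\Phi_1(x_n)\to\min_{S_0}\Phi_1$.

*Proof.* (i) Fix $\delta>0$, and let $K$ be the closure of $\{x_n: d(x_n,S_1)^2\ge\delta\}$. This set is compact and disjoint from $S_1$. By (2.1) and lower semicontinuity, there is a real $m>0$ such that $\max\{\Phi_0,\Phi_1\}\ge m$ on $K$. Hence
$$\Phi_0+\varepsilon\Phi_1\ge m\varepsilon\quad\text{on }K,\qquad\text{for } 0<\varepsilon\le m/(m+M). \tag{3.1}$$
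Indeed, the left side is at least $m\varepsilon$ where $\Phi_1\ge m$, and at least $m-M\varepsilon\ge m\varepsilon$ where $\Phi_0\ge m$.

Choose $n_0$ such that $\varepsilon_n\le m/(m+M)$ and $\sum_{k\ge n}\lambda_k\eta_k\le\delta/2$ for all $n\ge n_0$. If $n\ge n_0$ and $a_{n+1}>\delta$, then $x_{n+1}\in K$. So (2.2) and (3.1) give
$$a_{n+1}\le\max\{\delta,\ a_n-m\lambda_n\varepsilon_n\}\qquad(n\ge n_0).$$
Iterating, we obtain
$$a_n\le\max\Big\{\delta,\ a_{n_0}-m\sum_{k=n_0}^{n-1}\lambda_k\varepsilon_k\Big\}\qquad(n\ge n_0).$$
The series diverges, so $a_n\le\delta$ for all large $n$. As $\delta$ is arbitrary, $a_n\to0$, which proves (i).

(ii) By (2.2), we have $0\le\Phi_0(x_{n+1})\le a_n/\underline\lambda+M\varepsilon_n\to0$. The finite convex function $\Phi_1$ is continuous. It vanishes on $S_1$, which by (i) contains every limit point of the bounded sequence $(x_n)$. Hence $\Phi_1(x_n)\to0$. $\square$

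**Remark 3.1.** Concerning the parameters, the proof of (i) uses only $\varepsilon_n\to0$, $\sum\lambda_n\varepsilon_n=+\infty$ and $\sum\lambda_n\eta_n<+\infty$. Beyond this, the bound $\lambda_n\ge\underline\lambda$ is used only for the convergence of $\Phi_0(x_n)$.

### 3.2. Boundedness of the iterates

The same proof also gives a sufficient condition for boundedness.

**Proposition 3.2.** *Under the hypotheses of Theorem 3.1 on the functions and parameters, suppose that $S_1$ is bounded. Then every sequence generated by $(A_1)$ is bounded, and so satisfies* (i) *and* (ii).

*Proof.* In the proof of (i), boundedness of $(x_n)$ served only to obtain $\Psi\ge m$ on $K$. We show that such a bound now holds on the whole set $\{d(\cdot,S_1)^2\ge\delta\}$.

The set $\Gamma:=\{d(\cdot,S_1)^2=\delta\}$ is compact, so $\Psi\ge m$ on $\Gamma$ for some real $m>0$. Let $d(x,S_1)^2\ge\delta$ and $z\in S_1$. By continuity, $z+t(x-z)\in\Gamma$ for some $t\in(0,1]$. Since $\Psi$ is convex and $\Psi(z)=0$, we get $m\le t\Psi(x)$, and so $\Psi(x)\ge m$.

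Thus (i) holds. As $S_1$ is bounded, so is $(x_n)$. $\square$

Condition $(C)$ of [2, Proposition 3.2] implies that $S_1$ is bounded, so that result is included. Boundedness of the solution set is also the assumption made in [4].

## 4. Algorithm $(A_N)$: the problem with $N$ levels

We now allow any $N\ge1$. Only the lower bound (3.1) has to be changed.

**Theorem 4.1** (Cabot [2, Theorems 4.1 and 4.4]). *Let $H$ be finite dimensional, assume $(\mathcal H_\Phi)$, $(\mathcal H_\varepsilon)$, $(\mathcal H_\lambda)$, $(\mathcal H_\eta)$, and let $0=q_0<q_1=1<q_2<\dots<q_N$. Suppose that there are $\alpha\ge0$ and $p>q_N$ such that, for all small $\varepsilon>0$,*
$$(D_{N-1})\qquad \sum_{j=0}^{i}\varepsilon^{q_j}\Big(\Phi_j-\min_{S_{j-1}}\Phi_j\Big)\ge-\alpha\varepsilon^p\quad\text{on }H,\qquad 1\le i\le N-1 .$$
*If $\sum\varepsilon_n^{q_N}=+\infty$, then every bounded sequence $(x_n)$ generated by $(A_N)$ satisfies*

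(i) $d(x_n,S_N)\to0$;

(ii) $\Phi_i(x_n)\to\min_{S_{i-1}}\Phi_i$ *for* $0\le i\le N$.

*Proof.* (i) Fix $\delta>0$, and let $K$ be the closure of $\{x_n:d(x_n,S_N)^2\ge\delta\}$. As before, $\Psi\ge2m$ on $K$ for some real $m>0$.

Given $x\in K$, pick $i$ with $\Phi_i(x)\ge2m$. The terms of $F_\varepsilon(x)$ of index $j<i$ add up to at least $-\alpha\varepsilon^p$. This follows from $(D_{N-1})$ when $i\ge2$, from $\Phi_0\ge0$ when $i=1$, and is trivial when $i=0$. For $j>i$ we use $\Phi_j\ge-M$. Therefore, for small $\varepsilon$,
$$F_\varepsilon(x)\ge\varepsilon^{q_i}\Big(2m-\alpha\varepsilon^{p-q_i}-M\sum_{j>i}\varepsilon^{q_j-q_i}\Big).$$
For each of the finitely many $i$, the bracket does not depend on $x$ and tends to $2m$ as $\varepsilon\to0$. Since $\varepsilon^{q_i}\ge\varepsilon^{q_N}$ for $\varepsilon\le1$, there is $\bar\varepsilon>0$ such that
$$F_\varepsilon\ge m\,\varepsilon^{q_N}\quad\text{on }K,\qquad\text{for } 0<\varepsilon\le\bar\varepsilon. \tag{4.1}$$

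For large $n$, we have $\varepsilon_n\le\bar\varepsilon$, and $a_{n+1}>\delta$ implies $x_{n+1}\in K$. So (2.2) and (4.1) give
$$a_{n+1}\le\max\{\delta,\ a_n-m\lambda_n\varepsilon_n^{q_N}\}.$$
Since $\sum\lambda_n\varepsilon_n^{q_N}=+\infty$, iteration shows that $a_n\le\delta$ for all large $n$. Thus $a_n\to0$.

(ii) By (2.2),
$$0\le\Phi_0(x_{n+1})\le a_n/\underline\lambda+M\sum_{j=1}^N\varepsilon_n^{q_j}\to0.$$
For $i\ge1$, the function $\Phi_i$ is continuous and vanishes at every limit point of the bounded sequence $(x_n)$. Hence $\Phi_i(x_n)\to0$. $\square$

**Remark 4.1.** Theorem 4.1 covers the hypotheses of [2], which include the further condition $\alpha\sum\varepsilon_n^p<+\infty$. If $\alpha>0$, that condition and $\sum\varepsilon_n^{q_N}=+\infty$ force $p>q_N$. If $\alpha=0$, then $p$ can be increased at will. So our requirement $p>q_N$ loses nothing, and the summability of $(\varepsilon_n^p)$ is not needed.

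**Remark 4.2.** The inequality $q_N>q_{N-1}$, on which the proof in [2] also relies, must be strict. Take $H=\mathbb R$, $\Phi_0=0$, $\Phi_1(x)=x^2$, $\Phi_2(x)=(x-2)^2$ and $q_2=1$. Then $(D_1)$ holds with $\alpha=0$, and the constant sequence $x_n=1$ satisfies $(A_2)$, whereas $S_2=\{0\}$.

**Remark 4.3.** The proof of Proposition 3.2 applies unchanged with $S_N$ in place of $S_1$. So if $S_N$ is bounded, the boundedness assumption on $(x_n)$ can be dropped from Theorem 4.1.
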